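\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=0.7in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{The Most-Informative Balanced Bit on Positively Curved Markov Chains and on the Middle Slice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the balanced Courtade--Kumar inequality is a consequence of positive curvature. Let $(X_t)$ be a finite, stationary, reversible Markov chain with Bakry--\'Emery curvature at least $K>0$. Then every balanced Boolean function satisfies $I(f(X_0);X_t)\le 1-H_2((1-e^{-Kt})/2)$. More generally, no balanced randomized bit retains more information than a bit on the two-point chain of curvature $K$ with the same initial information. We also prove the corresponding sharp inequality for the middle slice of the hypercube under random transpositions, where dictators are the only optimal balanced Boolean functions. The proofs rest on a new two-point inequality and use neither induction on the dimension nor a computer. A four-state example shows that in general the curvature cannot be replaced by the spectral gap.
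\end{abstract}

\section{Introduction}
Let $(X_t)_{t\ge0}$ be an irreducible, reversible Markov chain on a finite set $\Omega$, with jump rates $q(x,y)$, started from its stationary law $\pi$. We ask how much one bit computed from $X_0$ can reveal about $X_t$. Suppose first that $\Omega=\{-1,1\}^n$ and that each coordinate flips at rate one. Then $X_t$ is the output of a binary symmetric channel with crossover probability $p=(1-e^{-2t})/2$, and Courtade and Kumar \cite{CK} conjectured that every $f:\Omega\to\{-1,1\}$ satisfies
\begin{equation}\label{eq:ck}
I(f(X_0);X_t)\le 1-H_2(p).
\end{equation}

Samorodnitsky \cite{Sam} and Yu \cite{Yu} obtained this inequality in restricted ranges of the parameters. Chen, Gohari and Nair \cite{CGN} proposed to bound the derivative of the conditional entropy in $t$. Call $F$ a \emph{balanced bit} if it is uniform on $\{-1,1\}$ and is generated from $X_0$, possibly with independent randomness. They reduced the stronger statement that every balanced bit satisfies
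\begin{equation}\label{eq:soft}
H(F|X_t)\ge H_2\big(p*H_2^{-1}(H(F|X_0))\big)
\end{equation}
to a finite-dimensional inequality. Their program was completed in \cite{CGJ}, and other proofs of \eqref{eq:ck} appeared at the same time \cite{KT,MB,KS,OAI}. Both \eqref{eq:ck}, with arbitrary bias, and \eqref{eq:soft} are therefore theorems on the hypercube. All these proofs depend on the product structure, through induction on the coordinates or through monotone compression and Fourier analysis. Gaussian and spherical analogues were treated in \cite{KOW}.

In this paper we remove the product structure in the balanced case. Define
\begin{align*}
Lg(x)&=\sum_y q(x,y)(g(x)-g(y)),&
\Gamma(g,h)(x)&=\frac12\sum_y q(x,y)(g(x)-g(y))(h(x)-h(y)),
\end{align*}
and write $\Gamma(g)=\Gamma(g,g)$. The chain has \emph{curvature at least $K$}, in the sense of Bakry and \'Emery \cite{BE}, if
\[
\Gamma_2(g):=\Gamma(g,Lg)-\tfrac12L\Gamma(g)\ \ge\ K\,\Gamma(g)\qquad\text{pointwise, for every } g .
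\]
This is a local condition on the rates. The hypercube has curvature $2$ \cite{KKRT}. Many chains with dependent coordinates, such as Glauber dynamics at sufficiently high temperature, also have positive curvature \cite{Ped}.

\begin{thm}\label{thm:curv}
Suppose that the chain has curvature at least $K>0$, and let $p=(1-e^{-Kt})/2$. Then \eqref{eq:soft} holds for every balanced bit $F$. In particular, \eqref{eq:ck} holds for every balanced Boolean function $f$, and for $t>0$ equality holds in \eqref{eq:ck} if and only if $Lf=Kf$.
\end{thm}

The two-point chain with rates $K/2$ attains equality in \eqref{eq:soft} for every $t$ and every value of $H(F|X_0)$. Theorem \ref{thm:curv} is thus a comparison theorem in the spirit of the isoperimetric theorem of Bakry and Ledoux \cite{BL}, with the two-point space as the model in place of Gaussian space. Their argument needs the chain rule for diffusions, which fails for jump processes. For other isoperimetric and entropic consequences of discrete curvature, see \cite{KKRT,CCZ,DLZ}.

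Our second result solves the balanced problem exactly on a space that is not a product.

\begin{thm}\label{thm:slice}
Let $n\ge4$ be even, let $\Omega=\{x\in\{-1,1\}^n:\sum_i x_i=0\}$, and let each pair of coordinates be exchanged at rate one. Put $p=(1-e^{-nt})/2$. Then \eqref{eq:soft} holds for every balanced bit $F$. In particular, \eqref{eq:ck} holds for every balanced Boolean function $f$, and for $t>0$ equality holds in \eqref{eq:ck} if and only if $f(x)=\pm x_i$ for some $i$.
\end{thm}

Here the rate $n$ is the spectral gap, while the curvature is only $1+n/2$. So Theorem \ref{thm:slice} does not follow from Theorem \ref{thm:curv}. Nor does it follow from a general statement about the spectral gap, as Remark \ref{rem:gap} shows.

From \cite{CGN} we take the differential inequality that leads to \eqref{eq:soft}. We replace their induction by one application of the Cauchy--Schwarz inequality, against the gradient of the solution of a Poisson equation. This kind of duality is familiar from discrete transport metrics \cite{EM}. The new ingredient is a change of variable and a weight for which it is tight at every noise level. The closest earlier argument is that of Ky and Tran \cite{KT}, who compare entropy production with quadratic energy, and some of whose intermediate inequalities hold for all reversible chains.

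Section \ref{sec:frame} reduces \eqref{eq:soft} to a weighted gradient estimate. Section \ref{sec:apply} states that estimate in our two settings and gives the counterexample. The longer proofs are collected in Section \ref{sec:proofs}.

\textbf{Notation:} Expectations $\E$ and norms $\|\cdot\|_r$ are taken under $\pi$, and $\|\cdot\|=\|\cdot\|_2$. We write $P_t=e^{-tL}$, and $L^{-1}$ for the inverse of $L$ on functions of mean zero. Reversibility gives $\E\Gamma(g,h)=\E[gLh]$. Entropies are in bits, $H_2$ is the binary entropy, $H_2^{-1}$ takes values in $[0,\frac12]$, and $a*b=a(1-b)+b(1-a)$. Finally,
\[
\Phi(u)=\Big(1-H_2\Big(\frac{1-u}{2}\Big)\Big)\ln2=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)},\qquad
\theta(u)=\Phi'(u)=\operatorname{artanh}u .
\]

\section{The general framework}\label{sec:frame}
For $d:\Omega\to[-1,1]$, define $R=R(d)\in[0,1]$ by $\Phi(R)=\E\Phi(d)$. We call $d$ \emph{admissible} if $|d|<1$, $\E d=0$ and $d\not\equiv0$. For such $d$ we have $0<R<1$, and the entropy production is
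\[
D(d)=\E\,\Gamma(d,\theta(d)).
\]
We will bound $D(d)$ from below with the help of two scalar functions.

\begin{definition}\label{def:GN}
For $0<u<1$ let $s(u)=\sqrt{(1-u^2)\theta(u)/u}$. For $|u|<1$ let
\[
G(u)=u\exp\int_0^{|u|}\Big(\frac1{s(v)}-1\Big)\frac{dv}{v},\qquad N(u)=\frac{G(u)^2}{u\,\theta(u)},\qquad N(0)=1 .
\]
\end{definition}
The integral converges because $s(v)=1-O(v^2)$. The function $G$ is odd, and $N$ is even, positive and continuous.

\begin{lemma}\label{lem:GN}
The following hold.
\begin{enumerate}
\item For all $u,w\in(-1,1)$,
\begin{equation}\label{eq:two}
(G(u)-G(w))^2\le (u-w)(\theta(u)-\theta(w))\,\frac{N(u)+N(w)}2 .
\end{equation}
\item $uG(u)$ is a strictly convex function of $\Phi(u)$.
\item $N(u)^6$ is a decreasing concave function of $\Phi(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{sec:pfGN}.
\end{proof}

\begin{rem}
The definition of $N$ makes \eqref{eq:two} an equality when $w=-u$, which is the case of a noisy dictator. The definition of $G$ makes it asymptotically tight as $w\to u$.
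\end{rem}

\begin{thm}\label{thm:crit}
Let $\lambda>0$ be at most the spectral gap of $L$. Suppose that every admissible $d$ satisfies
\begin{equation}\label{eq:crit}
\lambda\,\E\big[N(d)\,\Gamma(L^{-1}d)\big]\le N(R)R^2,\qquad R=R(d).
\end{equation}
Then every admissible $d$ satisfies
\begin{equation}\label{eq:prod}
D(d)\ge\lambda R\,\theta(R).
\end{equation}
Consequently \eqref{eq:soft} holds for every balanced bit, with $p=(1-e^{-\lambda t})/2$. For $t>0$, a balanced Boolean function $f$ attains equality in \eqref{eq:ck} if and only if $Lf=\lambda f$.
\end{thm}
\begin{proof}
Let $g=L^{-1}d$. By the second part of Lemma \ref{lem:GN} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
RG(R)\le\E[d\,G(d)]=\frac12\sum_{x,y}\pi(x)q(x,y)\big(G(d(x))-G(d(y))\big)\big(g(x)-g(y)\big),
\end{equation}
with equality only if $|d|\equiv R$. Apply \eqref{eq:two} to each term and then use the Cauchy--Schwarz inequality. Since $\pi(x)q(x,y)$ is symmetric, the result is
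\[
\big(\E[d\,G(d)]\big)^2\le D(d)\;\E[N(d)\Gamma(g)] .
\]
Because $R^2G(R)^2=R\theta(R)\cdot N(R)R^2$, the hypothesis \eqref{eq:crit} now gives \eqref{eq:prod}.

Let $F$ be a balanced bit and put $d_t(x)=\E[F|X_t=x]$. By reversibility $d_t=P_td_0$. The case $d_0\equiv0$ is trivial. Otherwise $d_t$ is admissible for $t>0$, since $P_t$ is invertible and has positive entries. The function $R_t=R(d_t)$ is continuous on $[0,\infty)$, and for $t>0$,
\[
\theta(R_t)\frac{dR_t}{dt}=\frac{d}{dt}\E\Phi(d_t)=-D(d_t)\le-\lambda R_t\theta(R_t).
\]
Hence $e^{\lambda t}R_t$ is nonincreasing. As $R_t=1-2H_2^{-1}(H(F|X_t))$, the inequality $R_t\le e^{-\lambda t}R_0$ is exactly \eqref{eq:soft}.

Suppose that $F=f(X_0)$ attains equality at some $t>0$. Then $d=d_{t/2}$ attains equality in \eqref{eq:prod}, and hence in \eqref{eq:jensen}. So $|d|\equiv R$ and $\theta(d)=d\,\theta(R)/R$, and equality in \eqref{eq:prod} reads $\E[dLd]=\lambda\E d^2$. Since $\lambda$ is at most the spectral gap, $Ld=\lambda d$, and therefore $Lf=\lambda f$. Conversely, $Lf=\lambda f$ gives $|d_t|\equiv e^{-\lambda t}$, which is equality.
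\end{proof}

The spectral gap alone gives \eqref{eq:crit} without the weight $N$. The next lemma removes the weight in two ways, which we use for large and small $R$ respectively.

\begin{lemma}\label{lem:weight}
Let $d$ be admissible, let $\delta=R^2-\E d^2$, and let $Q:\Omega\to[0,\infty)$.
\begin{enumerate}
\item $\E(d^2-R^2)^2\le6\delta$. In particular $\delta\ge0$.
\item $\E[N(d)Q]\le N(R)\,\|Q\|_{6/5}$.
\item If $R\le\frac45$ and $0\le c\le R^2$, then
\[
\E[N(d)Q]\le N(R)\big(\E Q+0.1\,\delta+0.37\sqrt\delta\,\|Q-c\|\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{sec:pfweight}.
\end{proof}

\section{Positive curvature and the middle slice}\label{sec:apply}
Curvature enters only through the following known facts; see \cite[Sections 3 and 4]{KKRT}. The integration that gives \eqref{eq:lip} goes back to Ledoux \cite{Led}.

\begin{lemma}\label{lem:known}
If the curvature is at least $K>0$, then the spectral gap is at least $K$, and
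\begin{equation}\label{eq:rev}
\frac{e^{2Kt}-1}{K}\,\Gamma(P_th)\le P_t(h^2)-(P_th)^2
\end{equation}
for every $h$ and $t\ge0$. Moreover, every admissible $d$ satisfies
\begin{equation}\label{eq:lip}
\Gamma(L^{-1}d)\le\frac{\pi^2}{4K}.
\end{equation}
\end{lemma}
\begin{proof}
For an eigenfunction with eigenvalue $\ell$, averaging $\Gamma_2\ge K\Gamma$ gives $\ell^2\ge K\ell$. Next, $A(r)=P_r\Gamma(P_{t-r}h)$ satisfies $A'(r)=2P_r\Gamma_2(P_{t-r}h)\ge2KA(r)$, so $A(r)\ge e^{2Kr}\Gamma(P_th)$. The right side of \eqref{eq:rev} equals $2\int_0^tA(r)\,dr$, which proves \eqref{eq:rev}. Finally, $L^{-1}d=\int_0^\infty P_td\,dt$, and $\sqrt{\Gamma(\cdot)(x)}$ is a seminorm. Thus \eqref{eq:rev} gives
\[
\sqrt{\Gamma(L^{-1}d)}\le\int_0^\infty\sqrt{\frac{K}{e^{2Kt}-1}}\,dt=\frac{\pi}{2\sqrt K}.\qedhere
\]
\end{proof}

Under curvature $K$, an eigenfunction $g$ with eigenvalue $K$ has constant $\Gamma(g)$; see \cite{LMP}. The proof of the next theorem is a quantitative form of this rigidity. The fluctuations of $\Gamma(L^{-1}d)$ are paid for by the amount by which its mean falls below $R^2/K$.

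\begin{thm}\label{thm:gradcurv}
If the curvature is at least $K>0$, then \eqref{eq:crit} holds with $\lambda=K$.
\end{thm}
\begin{proof}
See Section \ref{sec:pfcurv}.
\end{proof}

\begin{thm}\label{thm:gradslice}
For the chain of Theorem \ref{thm:slice}, the spectral gap is $n$ and \eqref{eq:crit} holds with $\lambda=n$. The only Boolean functions with $Lf=nf$ are $\pm x_i$.
\end{thm}
\begin{proof}
See Section \ref{sec:pfslice}.
\end{proof}

Together with Theorem \ref{thm:crit}, these two results prove Theorems \ref{thm:curv} and \ref{thm:slice}.

\begin{rem}\label{rem:gap}
Theorem \ref{thm:curv} is false if $K$ is replaced by the spectral gap. On $\{-1,1\}^2$, let $x_1$ flip at rate $(1+\kappa x_2)/2$ and let $x_2$ flip at rate $10$, where $0<\kappa<1$. The uniform law is reversible, and
\[
Lx_1=x_1+\kappa x_1x_2,\qquad L(x_1x_2)=\kappa x_1+21x_1x_2,\qquad Lx_2=20x_2 .
\]
Let $\lambda<\lambda'$ be the eigenvalues on the span of $x_1$ and $x_1x_2$. Then $\lambda$ is the spectral gap. Let $w>0$ be the squared norm of the projection of $f=x_1$ on the $\lambda'$-eigenspace. Choose $t$ with $e^{-\lambda t}=\rho:=0.9$, and put $\Delta=\rho-e^{-\lambda't}$. Computing $\E[fP_tf]$ and $\E(P_tf)^2$ shows that $P_tf=x_1(\rho-w\Delta+\beta x_2)$ with $\beta^2=w(1-w)\Delta^2$. As $\kappa\to0$ we have $w\to0$ and $\Delta\to0.9-0.9^{21}>0.79$. Taylor's formula gives
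\[
\E\Phi(P_tf)=\Phi(\rho)+w\Delta\Big(\frac{\Delta}{2(1-\rho^2)}-\theta(\rho)\Big)+O(w^2).
\]
Since $0.79/0.38>2>\theta(0.9)$, the balanced function $f$ violates \eqref{eq:ck} with $p=(1-e^{-\lambda t})/2$ for all small $\kappa$.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:GN}}\label{sec:pfGN}
For $u\in(0,1)$ write $\theta=\theta(u)$, $s=s(u)$ and $T=2\theta$. Then $s^2=T/\sinh T$, so $0<s<1$. Let $\partial$ denote differentiation with respect to $\ln\theta$, and put
\[
\mu=T\coth T-1=2u\theta+s^2-1 .
\]
Definition \ref{def:GN} gives
\begin{equation}\label{eq:der}
\partial\ln u=s^2,\quad \partial\ln G=s,\quad \partial\ln N=-(1-s)^2,\quad \partial\ln s=-\frac\mu2,\quad \partial\Phi=u\theta s^2=\theta^2(1-u^2).
\end{equation}
In particular, $N$ is decreasing in $|u|$.

\subsubsection{The two-point inequality}
By symmetry there are two cases. First let $0<w<u$, and set
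\[
a=\frac12\ln\frac uw,\qquad b=\frac12\ln\frac{\theta(u)}{\theta(w)},\qquad c=\frac12\ln\frac{G(u)}{G(w)} .
\]
By \eqref{eq:der}, $2a$, $2b$ and $2c$ are the integrals of $s^2$, $1$ and $s$ with respect to $\ln\theta$ over the same interval. Hence $0<c\le\sqrt{ab}$. The Cauchy--Schwarz inequality for the power series of $\sinh$ then gives $\sinh^2c\le\sinh a\,\sinh b$, that is,
\[
\frac{(G(u)-G(w))^2}{G(u)G(w)}\le\frac{(u-w)(\theta(u)-\theta(w))}{\sqrt{uw\,\theta(u)\theta(w)}} .
\]
This is \eqref{eq:two} with the geometric mean of $N(u)$ and $N(w)$, which is at most their arithmetic mean.

Next consider the points $u$ and $-w$, where $u,w\ge0$. Since $G(u)=\sqrt{uN(u)\cdot\theta(u)}$,
\[
(G(u)+G(w))^2\le\big(uN(u)+wN(w)\big)\big(\theta(u)+\theta(w)\big)\le(u+w)\,\frac{N(u)+N(w)}2\,\big(\theta(u)+\theta(w)\big).
\]
The last step uses that $N$ is decreasing on $[0,1)$.

\subsubsection{Convexity of $uG$}
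By \eqref{eq:der}, $d(uG)/d\Phi=(G/\theta)(1+1/s)$. Applying $\partial\ln$ to this positive quantity gives
\[
s-1+\frac{\mu}{2(1+s)}=\frac{2u\theta+3s^2-3}{2(1+s)}=\frac{(3-u^2)\theta/u-3}{2(1+s)} .
\]
This is positive, because $\theta/u=\sum_{k\ge0}u^{2k}/(2k+1)>\sum_{k\ge0}u^{2k}/3^k=3/(3-u^2)$.

\subsubsection{Concavity of $N^6$}
By \eqref{eq:der},
\[
-\frac{dN^6}{d\Phi}=\frac{6N^6(1-s)^2}{\theta^2(1-u^2)}>0,
\]
and we must show that this is nondecreasing. Applying $\partial\ln$ gives $-6(1-s)^2+s\mu/(1-s)-2+2u\theta$. After multiplication by $1-s$ this becomes
\[
2u\theta-2+s+s^3-6(1-s)^3=A+s(1-s)^2+2B,
\]
where
\[
A=2u\theta-2(1-s^2)+2\ln s,\qquad B=\ln\frac1s-3(1-s)^3 .
\]
It suffices to show that $A\ge0$ and $B\ge0$.

We have $A\to0$ as $u\to0$, and
\[
\partial A=2u\theta(1+s^2)-\mu(1+2s^2)=1-s^4-s^2\mu=\frac{\sinh^2T-T^2-T^2\cosh T+T\sinh T}{\sinh^2T}.
\]
The numerator equals $\sum_{k\ge2}\big(2^{2k-1}-4k(k-1)\big)T^{2k}/(2k)!$, whose coefficients are nonnegative. So $A\ge0$.

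The derivative $dB/ds$ has the sign of $9s(1-s)^2-1$, which on $(0,1)$ is negative, then positive, then negative. Its first zero lies in $(0.155,0.16)$, and there $B>\ln6.25-3(0.845)^3>1.83-1.82>0$. Since $B=0$ at $s=1$, we get $B\ge0$ on $(0,1]$. \qed

\subsection{Proof of Lemma \ref{lem:weight}}\label{sec:pfweight}
Let $\varphi(y)=\Phi(\sqrt y)=\sum_{k\ge1}c_ky^k$, where $c_k=1/(2k(2k-1))$. Note that $c_{k+1}\ge c_k/6$. For $y\ge0$, $z>0$ and $k\ge2$,
\[
y^k-z^k-kz^{k-1}(y-z)=(y-z)^2\sum_{j=0}^{k-2}(k-1-j)y^jz^{k-2-j}\ge(k-1)z^{k-2}(y-z)^2 .
\]
Summing over $k$ gives $\varphi(y)-\varphi(z)-\varphi'(z)(y-z)\ge\frac16\varphi'(z)(y-z)^2$ for $y,z<1$. Take $y=d^2$ and $z=R^2$, and average. Since $\E\varphi(d^2)=\varphi(R^2)$, the first part follows.

By Lemma \ref{lem:GN} and Jensen's inequality, $\|N(d)\|_6\le N(R)$. H\"older's inequality gives the second part.

For the third part, $N$ is a decreasing concave function of $\Phi$, and $\Phi$ is a convex function of $u^2$. So $N$ is a concave function of $u^2$. By \eqref{eq:der}, its tangent line at $R^2$ gives
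\[
N(u)\le N(R)\big(1+k(R^2-u^2)\big),\qquad k=-\frac{1}{N}\frac{dN}{d(u^2)}\bigg|_{u=R}=\frac{(1-s(R))^2}{2R^2s(R)^2}.
\]
Since $N$ is positive, decreasing and concave in $u^2$, the coefficient $k$ increases with $R$. At $R=\frac45$ we have $s^2=0.45\ln3>0.49$, so $k<(3/7)^2/1.28<0.15$. By the first part,
\[
\E[(R^2-d^2)Q]=c\delta+\E[(R^2-d^2)(Q-c)]\le0.64\,\delta+\sqrt{6\delta}\,\|Q-c\| .
\]
The claim follows because $0.15\cdot0.64<0.1$ and $0.15\sqrt6<0.37$. \qed

\subsection{Proof of Theorem \ref{thm:gradcurv}}\label{sec:pfcurv}
Dividing all rates by $K$, we may assume that $K=1$. Fix an admissible $d$ and put
\[
g=L^{-1}d,\qquad\sigma=\sqrt{\Gamma(g)},\qquad\delta=R^2-\E d^2,\qquad\varepsilon=\E d^2-\E\sigma^2 .
\]
Then $\E\sigma^2=R^2-\delta-\varepsilon$, and $\sigma\le\pi/2$ by \eqref{eq:lip}. We must show that $\E[N(d)\sigma^2]\le N(R)R^2$.

\subsubsection{Step 1: A smooth approximation of $g$}
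Let $S=P_{\ln4}$, and define
\[
g_1=4Sd,\qquad g_2=g-g_1,\qquad h=d-g_1,\qquad\sigma_i=\sqrt{\Gamma(g_i)} .
\]
The nonzero eigenvalues of $L$ have the form $1+\xi$ with $\xi\ge0$. Let $\nu_\xi$ be the squared norm of the projection of $d$ on the corresponding eigenspace, and let $\omega=\omega(\xi)=1-(1+\xi)4^{-\xi}$. On that eigenspace, $g_2$ is $d$ multiplied by $\omega/(1+\xi)$, and $h$ is $d$ multiplied by $1-4^{-\xi}=(\xi+\omega)/(1+\xi)\in[0,1]$. Therefore
\begin{gather*}
\varepsilon=\sum_\xi\frac{\xi\,\nu_\xi}{1+\xi}\ge0,\qquad
\E\Gamma(g,g_2)=\sum_\xi\frac{\omega\,\nu_\xi}{1+\xi},\qquad
\|\sigma_2\|^2=\sum_\xi\frac{\omega^2\nu_\xi}{1+\xi},\\
\|h\|^2\le\E[dh]=\sum_\xi\frac{(\xi+\omega)\nu_\xi}{1+\xi}.
\end{gather*}

We claim that $0\le\omega\le0.542\,\xi$ and $\omega\le0.6\sqrt\xi$. The derivative $\omega'=4^{-\xi}((1+\xi)\ln4-1)$ is positive. It reaches its maximum $4e^{-2}<0.542$ at $1+\xi=2/\ln4$ and decreases afterwards. As $\omega(0)=0$, this proves the first bound, and also the second when $\sqrt\xi\le1.1$. For $\sqrt\xi\ge1.7$ use $\omega\le1$. In the remaining range $\omega$ is concave, and its tangent at $\xi=2$ gives $\omega\le0.418+0.198\,\xi$. The convex function $0.418+0.198v^2-0.6v$ is negative at $v=1.1$ and at $v=1.7$, which proves the claim. Consequently
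\begin{equation}\label{eq:spec}
\E\Gamma(g,g_2)\le0.542\,\varepsilon,\qquad\|\sigma_2\|\le0.6\sqrt\varepsilon,\qquad\|h\|^2\le\E[dh]\le1.542\,\varepsilon .
\end{equation}

\subsubsection{Step 2: A pointwise bound on $\sigma_1$}
Inequality \eqref{eq:rev} at $t=\ln4$, applied to $d$, reads $15\sigma_1^2\le16S(d^2)-g_1^2$. Since $g_1^2\ge d^2-2dh$, we obtain
\begin{equation}\label{eq:point}
\sigma_1^2\le\E d^2+2b,\qquad b=\frac1{30}(16S-1)\big(d^2-\E d^2\big)+\frac1{15}\,dh .
\end{equation}
On functions of mean zero, the spectrum of $16S-1$ lies in $[-1,3]$. Lemma \ref{lem:weight} gives $\|d^2-\E d^2\|\le\sqrt{6\delta}$. Using $|d|<1$, $\E b=\E[dh]/15$ and \eqref{eq:spec}, we conclude that
\begin{equation}\label{eq:b}
\|b\|\le0.245\sqrt\delta+0.083\sqrt\varepsilon,\qquad\E b+\E\Gamma(g,g_2)\le0.645\,\varepsilon .
\end{equation}

\subsubsection{Step 3: The case $R\le\frac45$}
Put $c=\E d^2\le0.64$, $Z=\sigma^2-c$ and $U=2b+2\Gamma(g,g_2)$. The identity $\sigma^2=\sigma_1^2+2\Gamma(g,g_2)-\sigma_2^2$ and \eqref{eq:point} give $Z\le U$. Hence $(Z+c)(U-Z)\ge0$, and averaging yields
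\[
\|Z\|^2\le\|Z\|\,\|U\|+c\,\E(U-Z).
\]
By \eqref{eq:b} and $\E Z=-\varepsilon$, we have $\E(U-Z)\le2.29\,\varepsilon$. Also $|\Gamma(g,g_2)|\le\sigma\sigma_2\le\frac\pi2\sigma_2$. Thus
\[
\|Z\|\le\|U\|+\sqrt{c\,\E(U-Z)}\le2\|b\|+\pi\|\sigma_2\|+1.22\sqrt\varepsilon\le0.49\sqrt\delta+3.3\sqrt\varepsilon .
\]
The third part of Lemma \ref{lem:weight}, with $Q=\sigma^2$, now gives
\[
\frac{\E[N(d)\sigma^2]}{N(R)}\le R^2-\delta-\varepsilon+0.3\,\delta+1.3\sqrt{\delta\varepsilon}\le R^2,
\]
because $1.3\sqrt{\delta\varepsilon}\le\varepsilon+0.43\,\delta$.

\subsubsection{Step 4: The case $R>\frac45$}
Put $z=\sigma/R$, so that $0\le z\le2$. By the second part of Lemma \ref{lem:weight} it suffices to prove $\E z^{12/5}\le1$. Let
\[
W=R^2\,\E\big[(z-1)^2(z+\tfrac12)\big].
\]
Since $z^3-z^2=(z-1)^2(z+\frac12)+\frac12(z^2-1)$, we have
\begin{equation}\label{eq:W}
R^2\,\E(z^3-z^2)=W-\tfrac12(\delta+\varepsilon).
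\end{equation}
The inequality $z^{12/5}\le z^2+\frac25(z^3-z^2)$ therefore gives
\[
R^2\big(\E z^{12/5}-1\big)\le\tfrac25\big(W-3(\delta+\varepsilon)\big).
\]
It remains to show that $W\le3(\delta+\varepsilon)$.

By \eqref{eq:point} and $\E d^2\le R^2$, we have $\sigma_1\le(R^2+\sigma_1^2)/(2R)\le R+b/R$. Hence
\[
\sigma^2=\Gamma(g,g_1)+\Gamma(g,g_2)\le\sigma\sigma_1+\Gamma(g,g_2)\le R\sigma+zb+\Gamma(g,g_2).
\]
Multiplying by $z$ gives $R^2(z^3-z^2)\le z^2b+z\Gamma(g,g_2)$. Average this, and use \eqref{eq:W} and \eqref{eq:b}:
\[
W\le0.5\,\delta+1.145\,\varepsilon+\E\big[(z^2-1)b\big]+\E\big[(z-1)\Gamma(g,g_2)\big].
\]
On $[0,2]$ we have $(z+1)^2\le3.6(z+\frac12)$ and $z^2\le1.6(z+\frac12)$. Moreover $|\Gamma(g,g_2)|\le Rz\sigma_2$. By the Cauchy--Schwarz inequality, the last two expectations sum to at most $Y\sqrt W$, where
\[
Y=\sqrt{3.6}\,\frac{\|b\|}R+\sqrt{1.6}\,\|\sigma_2\|\le0.582\sqrt\delta+0.956\sqrt\varepsilon .
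\]
Since $0.582^2/2+0.956^2/1.14<1$, another application of Cauchy--Schwarz gives $Y^2\le2\delta+1.14\,\varepsilon$. Finally, $Y\sqrt W\le\frac13W+\frac34Y^2$, so
\[
\tfrac23W\le0.5\,\delta+1.145\,\varepsilon+1.5\,\delta+0.855\,\varepsilon=2(\delta+\varepsilon).
\]
This is the required bound. \qed

\subsection{Proof of Theorem \ref{thm:gradslice}}\label{sec:pfslice}
We use two published facts about this chain. Its eigenvalues are $k(n+1-k)$ for $0\le k\le n/2$, and the eigenspace for $k=1$ consists of the functions $\sum_ia_ix_i$ with $\sum_ia_i=0$ \cite{DS}. Its curvature is $1+n/2$ \cite[Theorem 2.7]{KKRT}. Divide all rates by $n$. The spectral gap is then $1$, the other nonzero eigenvalues are at least $2(n-1)/n$, and the curvature is $(n+2)/(2n)$. We must prove \eqref{eq:crit} with $\lambda=1$.

\subsubsection{Step 1: A modified gradient}
Define
\[
\widetilde\Gamma(g,h)=\frac{n\Gamma(g,h)-(Lg)(Lh)}{n-1}.
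\]
The total jump rate from each state is $n/4$, so $(Lg)^2\le\frac n2\Gamma(g)$ by Cauchy--Schwarz. Thus $\widetilde\Gamma$ is positive semidefinite at every point. If $g_1=\sum_ia_ix_i$ with $\sum_ia_i=0$, then $\sum_ix_i=0$ gives
\[
n\Gamma(g_1)=\sum_{i<j}(a_i-a_j)^2(1-x_ix_j)=n\sum_ia_i^2+g_1^2 .
\]
Since $Lg_1=g_1$, the function $\widetilde\Gamma(g_1)$ is constant. It therefore equals its mean, which is $\|g_1\|^2$.

Fix an admissible $d$. Let $g=L^{-1}d$, $\sigma^2=\widetilde\Gamma(g)$ with $\sigma\ge0$, and $\delta=R^2-\E d^2$. Then
\[
\Gamma(g)=\frac{n-1}{n}\,\sigma^2+\frac1n\,d^2 .
\]
As $N(d)$ is a decreasing function of $d^2$, Chebyshev's association inequality and Lemma \ref{lem:weight} give $\E[N(d)d^2]\le\E N(d)\,\E d^2\le N(R)R^2$. So it is enough to prove
\begin{equation}\label{eq:goal}
\E[N(d)\sigma^2]\le N(R)R^2 .
\end{equation}

\subsubsection{Step 2: Concentration of $\sigma$}
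By \eqref{eq:lip},
\[
\sigma^2\le\frac{n}{n-1}\cdot\frac{\pi^2}4\cdot\frac{2n}{n+2}\le\frac{\pi^2}2,\qquad\text{so}\quad\sigma\le2.23 .
\]
Let $g_1$ be the projection of $d$ on the first eigenspace, and put $a=\E\sigma$ and $v=\operatorname{Var}\sigma$. Distinct eigenspaces are orthogonal for the form $\E\widetilde\Gamma$. Hence $\|g_1\|^2=\E\widetilde\Gamma(g,g_1)\le a\|g_1\|$, and so $\|g_1\|\le a$. A component of $d$ with eigenvalue $\ell\ge2(n-1)/n$ contributes to $\E\sigma^2$ its squared norm multiplied by
\[
\frac{n/\ell-1}{n-1}\le\frac12+\frac1{2(n-1)^2}\le\frac59 .
\]
It follows that $\E\sigma^2\le\frac49a^2+\frac59\E d^2$, that is,
\begin{equation}\label{eq:var}
v\le\tfrac59\big(\E d^2-a^2\big).
\end{equation}
In particular $a\le R$.

\subsubsection{Step 3: The two ranges of $R$}
Suppose first that $R\le\frac45$. By \eqref{eq:var}, $\E\sigma^2=a^2+v\le R^2-\delta-0.8\,v$. Also $\|\sigma^2-a^2\|\le(2.23+0.8)\sqrt v$. The third part of Lemma \ref{lem:weight}, with $c=a^2$, gives
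\[
\frac{\E[N(d)\sigma^2]}{N(R)}\le R^2-0.9\,\delta-0.8\,v+1.2\sqrt{\delta v}\le R^2 .
\]

Now let $R>\frac45$. Put $z=\sigma/R\in[0,2.8]$ and $m=\E z\le1$. Then $\operatorname{Var}z\le\frac59(1-m^2)$ by \eqref{eq:var}. Taylor's formula gives
\[
z^{12/5}=m^{12/5}+\tfrac{12}5m^{7/5}(z-m)+C\,(z-m)^2,\qquad C=3.36\int_0^1(1-r)\big(m+r(z-m)\big)^{2/5}dr .
\]
Using $y^{2/5}\le\frac35+\frac25y$ under the integral, we obtain
\[
C\le1.68\Big(\frac35+\frac25\cdot\frac{2m+2.8}3\Big)=1.6352+0.448\,m\le\frac95\Big(1+\frac{m^2}5\Big).
\]
The last step holds because $0.448^2<4\cdot0.36\cdot0.1648$. Since $m^{12/5}\le\frac45m^2+\frac15m^4$,
\[
\E z^{12/5}\le m^{12/5}+(1-m^2)\Big(1+\frac{m^2}5\Big)\le1 .
\]
The second part of Lemma \ref{lem:weight} now gives \eqref{eq:goal}.

\subsubsection{Step 4: Boolean eigenfunctions}
This classification is well known, and we include the short argument. Let $f=\sum_ia_ix_i$ be Boolean. Exchanging two coordinates of opposite sign changes $f$ by $\pm2(a_i-a_j)$, so $a_i-a_j\in\{0,\pm1\}$ for all $i,j$. Hence $f=\sum_{i\in J}x_i$ on $\Omega$ for some set $J$. This sum takes $\min(|J|,n-|J|)+1$ values. Therefore $|J|\in\{1,n-1\}$ and $f=\pm x_i$. Conversely, each $\pm x_i$ lies in the first eigenspace. \qed

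\section{Discussion and Conclusion}
The sharp differential inequality that Chen, Gohari and Nair sought for balanced bits holds on every finite reversible chain of positive curvature. The proof uses only the spectral gap and the gradient bound \eqref{eq:rev}. The same two-point inequality also identifies the most informative balanced functions on the middle slice, at a rate that curvature alone does not give.

Balance is used when we solve $Lg=d$, and we do not prove \eqref{eq:ck} for biased functions in either setting. On the hypercube that case is known \cite{CGJ,KT,MB,KS,OAI}. It is natural to ask whether it also follows from curvature. By Remark \ref{rem:gap}, some hypothesis is needed to reach the rate of the spectral gap. Theorem \ref{thm:crit} reduces this question, for any given chain, to the estimate \eqref{eq:crit}. We leave it open for random transpositions on the symmetric group.

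\end{document}
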